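# On the Exact Approximation Error of Block Isotropic Gaussian Fields in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block isotropic Gaussian fields are random skew-symmetric functions on $\mathbb R^D\times\mathbb R^D$. Jeong and Strang bounded the error of their local quadratic approximations. A revision with Volkov bounds the maximal error over a region, sharply up to constants for small regions. We determine the error itself, assuming that the covariance profile $h$ is completely monotone and $0<h''(0)<\infty$. First, we give a variational formula for the maximal error over all input pairs in an ellipsoid centered at the point of expansion. Its relative error vanishes as the effective rank of the ellipsoid grows, uniformly in the profile and in the size and shape of the ellipsoid. Next, we determine the quantiles at levels at least $1/2$, both for the maximal error and for the error at Gaussian inputs, up to absolute constants in every dimension. At fixed levels we also find their exact asymptotics as the effective rank grows. Finally, we evaluate the formula on a ball of radius $R$. It is asymptotic to $8\sqrt{h''(0)D}\,R^2$ for large $R$. If $h'''(0)$ is finite, it is asymptotic to $c_*\sqrt{|h'''(0)|D}\,R^3$ for small $R$, with an explicit constant $c_*\approx13.84$.

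## 1. Introduction

A comparison between two objects changes sign when the objects are exchanged. Models of preference, competition and network flow therefore use skew-symmetric functions, and often draw them from a Gaussian field [3, 6, 12]. When the objects are similar, one replaces the function with its quadratic Taylor polynomial. It is then necessary to know the size of the error, both at typical inputs and at the worst inputs in a neighborhood.

Jeong and Strang [9] studied this question for block isotropic fields. They bounded the largest pointwise variance of the error over an ellipsoid, and deduced an upper bound on the error quantile for Gaussian inputs. Their bound is quadratic in the radius for small regions and quartic for large ones. In a revision with Volkov [10], they obtain cubic bounds when the covariance profile has a finite third derivative at zero. They also bound the error simultaneously over a region, identify the role of the effective rank, and prove lower bounds of matching order for small radii. These results describe the maximal error up to constant factors.

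We find the exact asymptotic value at every radius. Suppose that the profile $h$ is completely monotone with $0<h''(0)<\infty$. Let $\mathcal E$ be the error field and let $A_\Sigma=\{y:y^{\mathsf T}\Sigma^{-1}y\le1\}$ be centered at the point of expansion. We prove that
$$\mathbb E\max_{A_\Sigma\times A_\Sigma}|\mathcal E|=(1+o(1))\,\mathcal P(h,\Sigma)\qquad\text{as }\operatorname{tr}\Sigma/\|\Sigma\|\to\infty,$$
uniformly in $h$ and $\Sigma$. Here $\mathcal P$ is a variational expression in two numbers and one function of one variable. For the same profiles, we replace the upper bound of [9] for Gaussian inputs with a two-sided estimate and an asymptotic equality. Neither result requires a third derivative.

The proof uses the theory of spherical spin glasses. Its connection with isotropic fields on balls goes back to [7, 11]. The formula for the maximum on one sphere is due to Chen and Sen [5] and to Jagannath and Tobasco [8], and we adapt the convex duality of [8]. Skew-symmetry leads to products of spheres with a non-convex covariance. The free energy of such models was recently found by Chen and Mourrat [4], and their theorem is our main external input. Balanced models are known to reduce to a single sphere [2, 4]. Ours is not balanced, since its linear term involves only the difference of the two inputs. Our main step shows that the flipped term in the covariance nevertheless drops out once the radii of the spheres are optimized. We then pass from products of spheres to arbitrary ellipsoids.

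Section 2 collects the Gaussian tools. Section 3 describes the error field. Section 4 introduces the variational formula and eliminates the flipped term. Section 5 proves the main results, Theorems 12 and 13, and examines their dependence on radius and dimension. Two calculations are deferred to the appendices.

## 2. Preliminaries on Gaussian Random Fields

Constants $c,C>0$ are absolute unless stated otherwise, and $\asymp$ denotes equality up to such constants. The letter $g$ denotes a standard Gaussian variable or vector.

### 2.1 Suprema of Gaussian Fields

Write $\mathsf w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, so that $\mathsf w(A_\Sigma)\le\sqrt{\operatorname{tr}\Sigma}$. We use three standard facts [13], in which $Z$ is a continuous centered Gaussian field on a compact set $T$.

- **(G1)** If $\|Z(x)-Z(y)\|_{L^2}\le B|x-y|$, then $\mathbb E\sup_TZ\le B\,\mathsf w(T)$. If $Z$ also vanishes at some point, then $\mathbb E\sup_T|Z|\le2B\,\mathsf w(T)$.
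- **(G2)** If $\operatorname{Var}Z\le s^2$ on $T$, then $\mathbb P(|\sup Z-\mathbb E\sup Z|>t)\le2e^{-t^2/2s^2}$.
- **(G3)** If the matrix $W$ has independent standard Gaussian entries and $B$ is a fixed matrix, then, by [13, Theorem 11.1.5],
$$\mathbb E\sup_{t\in T}\big||BWt|-|t|\,\mathbb E|Bg|\big|\le C\|B\|\,\mathbb E\sup_{t\in T}|\langle g,t\rangle|.$$

### 2.2 Gaussian Fields on Products of Spheres

Let $S$ be a finite set, and let $\Gamma$ be a polynomial on $\mathbb R^S$ with nonnegative coefficients and $\Gamma(0)=0$. For $s\in S$, take a sphere of squared radius $\rho_s$ in $\mathbb R^{N_s}$, where $N_s/n\to\gamma_s>0$ as $n\to\infty$. Let $H$ be the centered Gaussian field on their product with covariance $\Gamma((\langle x_s,y_s\rangle)_s)$.

Let $\mathcal Q$ be the set of bounded, nonnegative, nondecreasing, right-continuous functions on $[0,1)$, extended to $1$ by their left limits. For $p,q\in\mathcal Q$ with $p\le1$, put $K_q(r)=\int_0^1(q(1)-q(u)\vee r)\,du$ and
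$$\mathcal S(p)=\sup_{q\in\mathcal Q}\ \inf_{b>K_q(0)}\Big\{\int_0^{q(1)}\frac{dr}{b-K_q(r)}+b-1-\log b-q(1)+\int_0^1pq\,du\Big\}.\tag{1}$$

**Theorem 1 (Chen–Mourrat).** *Let all $\rho_s=1$ and let $\beta>0$. With integration against the uniform probability measure, $F(\beta)=\lim n^{-1}\mathbb E\log\int e^{\beta\sqrt nH}$ exists, and*
$$2F(\beta)=\inf_{p\in\mathcal Q^S,\ p_s\le1}\Big\{\beta^2\int_0^1[\Gamma(\mathbf 1)-\Gamma(p(u))]\,du+\sum_s\gamma_s\mathcal S(p_s)\Big\}.$$

This is [4, Theorem 1.1 and (2.23)–(2.26)] with no external field, with normalized overlaps and with their path $q'$ doubled. The entropy term has the Crisanti–Sommers form [1, 14]:
$$\mathcal S(p)\ge\int_0^1\Big(\frac1{\Delta_p(t)}-\frac1{1-t}\Big)dt,\qquad\Delta_p(t)=\int_0^1(1-p(u)\vee t)\,du,\tag{2}$$
with equality if $p(1)<1$. The integrand is nonnegative. Appendix A verifies (2) for completeness.

**Lemma 2 (Bounds on the Maximum).** *The limit $G=\lim n^{-1/2}\mathbb E\max H$ exists. The convergence is uniform over polynomials and radii for which $\deg\Gamma$ and $\Gamma(\boldsymbol\rho)$ are bounded, where $\boldsymbol\rho=(\rho_s)$.*

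*(a) Let $\Phi$ be a nondecreasing Lipschitz path from $0$ to $\boldsymbol\rho$ on $[0,T]$. Let $\alpha\ge0$ be bounded and nondecreasing, let $d_s>0$, and set $\Delta_s(r)=d_s+\int_r^T\alpha\,d\Phi_s$. Then*
$$2G\le\sum_s\gamma_s\int_0^T\frac{d\Phi_s}{\Delta_s}+\sum_sd_s\,\partial_s\Gamma(\boldsymbol\rho)+\int_0^T\alpha\,d\Gamma(\Phi).$$

*(b) Let $f_s$ be nondecreasing and Lipschitz on $[0,\rho_s]$, with $f_s(0)=0$. Suppose that $\Gamma(\boldsymbol\rho)-\Gamma(t)\ge\sum_s\int_{t_s}^{\rho_s}f_s$ for all $t\in\prod_s[0,\rho_s]$. Then*
$$G\ge\sum_s\int_0^{\rho_s}\sqrt{\gamma_sf_s'}.$$

*Proof.* Rescale to unit spheres. A sphere of radius zero becomes a variable on which $\Gamma$ does not depend. By (G1), applied to directional derivatives, the Lipschitz constant of $H$ has mean $O(\sqrt n)$. Restricting the integral to caps of radius $\eta<1/2$ about a maximizer gives
$$0\le\frac{\mathbb E\max H}{\sqrt n}-\frac1{\beta n}\mathbb E\log\int e^{\beta\sqrt nH}\le O\Big(\eta+\frac{\log(1/\eta)}\beta\Big).$$
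Hence $G$ exists and equals $\lim_{\beta\to\infty}F(\beta)/\beta$. The field $H$ is a sum of independent monomial fields, weighted by the square roots of the coefficients of $\Gamma$. Each monomial field has expected supremum norm $O(\sqrt n)$. So $n^{-1/2}\mathbb E\max H$ is equicontinuous in the coefficients, which gives uniformity.

(a) Take $\alpha$ right-continuous. For large $\beta$, let $\tau$ be the quantile function of the probability measure on $[0,T]$ whose distribution function on $[0,T)$ is $\alpha/\beta$. Use $p_s(u)=(1-d_s/\beta)\Phi_s(\tau(u))$ in Theorem 1. Uniformly in $r$,
$$\beta\Delta_{p_s}\big((1-d_s/\beta)\Phi_s(r)\big)\to\Delta_s(r).$$
Thus $\mathcal S(p_s)/\beta\to\int d\Phi_s/\Delta_s$. Also, $\beta\int[\Gamma(\mathbf1)-\Gamma(p)]\,du$ converges to the sum of the last two terms in the claim.

(b) For every $p$, the hypothesis and Fubini's theorem give $\int[\Gamma(\mathbf1)-\Gamma(p)]\,du\ge\sum_s\int f_s'\Delta_{p_s}\,dt$. Restrict these integrals and (2) to $t\le1-\eta$. The arithmetic–geometric mean inequality yields
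$$2F(\beta)\ge\sum_s\Big(2\beta\int_0^{1-\eta}\sqrt{\gamma_sf_s'}-\gamma_s\log\frac1\eta\Big).$$
Divide by $2\beta$, let $\beta\to\infty$, and then let $\eta\to0$. ∎

**Lemma 3 (Comparison along a Path).** *Let $\Psi$ be a $C^1$ function on a box whose partial derivatives are nondecreasing in every variable. For a nondecreasing Lipschitz path $\Phi$ and times $r_s\le T$,*
$$\Psi(\Phi(T))-\Psi\big((\Phi_s(r_s))_s\big)\ge\sum_s\int_{r_s}^T\partial_s\Psi(\Phi)\,d\Phi_s.$$

*Proof.* Integrate $d\Psi$ along $r\mapsto(\Phi_s(r\vee r_s))_s$. This path dominates $\Phi$ coordinatewise. ∎

## 3. Error Fields of Block Isotropic Gaussian Fields

Let $u$ be a centered Gaussian field on $\mathbb R^D\times\mathbb R^D$ with covariance $h(|x-y|^2)$. For $x=(x^{(1)},x^{(2)})$, write $x^{flip}=(x^{(2)},x^{(1)})$. The associated block isotropic field is $f(x)=u(x)-u(x^{flip})$. Let $\tilde f$ be its quadratic Taylor polynomial at $(z^*,z^*)$, formed from mean-square derivatives, and let $\mathcal E=\tilde f-f$. By stationarity we take $z^*=0$.

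**Assumption 1 (Covariance Profile).** We have $h(t)=\int e^{-st}\vartheta(ds)$ for a finite positive measure $\vartheta$ on $[0,\infty)$, and $0<h''(0)<\infty$.

This assumption is in force throughout. It is stronger than the monotonicity condition in [9]. However, by Schoenberg's theorem, every continuous profile that is a covariance in all dimensions has such a representation. We measure errors on the scale
$$\sigma(t)^2=\int\min\{(st)^2,(st)^3\}\,\vartheta(ds),$$
which satisfies $a\sigma(t)\le\sigma(at)\le a^{3/2}\sigma(t)$ for $a\ge1$.

**Notation (Sum and Difference).** Put $x_\pm=(x^{(1)}\pm x^{(2)})/\sqrt2$. The flip becomes $(x_+,x_-)\mapsto(x_+,-x_-)$. Consequently, the law of $\mathcal E$ is invariant under separate orthogonal transformations of $x_+$ and $x_-$.

The covariance of $\mathcal E$ was computed in [9]. We need its expansion on spheres.

**Proposition 4 (Covariance on a Sphere).** *For $|r|\le\rho$, let*
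$$\xi_\rho(r)=2[h(2\rho-2r)-h(2\rho)]+4[2h'(\rho)-h'(0)]\,r+4[h''(0)-2h''(\rho)]\,r^2.$$
*If $|x|^2=|y|^2=\rho$, $p=\langle x_+,y_+\rangle$ and $q=\langle x_-,y_-\rangle$, then*
$$\operatorname{Cov}(\mathcal E(x),\mathcal E(y))=\xi_\rho(p+q)-\xi_\rho(p-q).\tag{3}$$
*Moreover, $\xi_\rho(r)=\sum_{m\ge1}c_m(\rho)(r/\rho)^m$ with $c_m\ge0$, and*
$$v(\rho):=\xi_\rho(\rho)=\sum_mc_m\asymp\sum_mm^2c_m\asymp\sigma(\rho)^2.\tag{4}$$
*Every tail $\sum_{m\ge l}c_m(\rho)$ is nondecreasing in $\rho$, and $v(\rho)/\rho^4$ is nonincreasing.*

*Proof.* The covariance of $\mathcal E$ is linear in $h$, so it suffices to treat $h(t)=e^{-st}$. Expanding $e^{2s\langle x,y\rangle}$ gives $f(x)=e^{-s|x|^2}\sum_{m\ge1}F_m(x)$ in law. The $F_m$ are independent homogeneous polynomials with covariances $2(2s)^m[(p+q)^m-(p-q)^m]/m!$. Therefore $\tilde f=F_1+F_2$. With $\tau=s\rho$, we obtain (3) with
$$c_1=4\tau(1-e^{-\tau})^2,\qquad c_2=4\tau^2(1-e^{-\tau})^2,\qquad c_m=2e^{-2\tau}\frac{(2\tau)^m}{m!}\quad(m\ge3).$$
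Summing the series gives $\xi_\rho$. Both sums in (4) have order $\tau^3$ for $\tau\le1$ and order $\tau^2$ for $\tau\ge1$. The coefficients $c_1,c_2$ and all Poisson tails increase with $\tau$. Finally, $c_1$, $c_2$ and $\sum_{m\ge3}c_m=\int_0^{2\tau}t^2e^{-t}dt$ all decrease after division by $\tau^4$. ∎

**Lemma 5 (Derivatives of the Error).** *For $|x|\le3$ and unit vectors $y,y'$, the $L^2$ norms of $\mathcal E(x)$, $\partial_y\mathcal E(x)$ and $\partial_y\partial_{y'}\mathcal E(x)$ are at most $C\sigma(1)$. The field has a $C^1$ version. If $T,U$ are compact subsets of the ball of radius $3$ and $0\in U$, then*
$$\mathbb E\sup_{x\in T,\,y\in U}|\langle\nabla\mathcal E(x),y\rangle|\le C\sigma(1)\,(\mathsf w(T)+\mathsf w(U)).\tag{5}$$

*Proof.* The spectral measure of $u$ is the $\vartheta$-mixture of the laws of $\sqrt{2s}\,g$. Thus
$$\|\partial_y\partial_{y'}u(x)-\partial_y\partial_{y'}u(0)\|_{L^2}^2=8\int s^2\,\mathbb E\big[\langle g,y\rangle^2\langle g,y'\rangle^2\big(1-\cos(\sqrt{2s}\langle g,x\rangle)\big)\big]\vartheta(ds)\le C\sigma(1)^2.$$
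This bounds the second derivatives of $\mathcal E$. The other two bounds follow by integration, since $\mathcal E$ and its gradient vanish at zero. The gradient is locally Lipschitz in $L^2$, so Kolmogorov's criterion gives a $C^1$ version. Inequality (5) is (G1) on $T\times U$. ∎

## 4. A Variational Formula for the Maximal Error

### 4.1 The Formula and Its Dual

Let $\Sigma$ be positive definite, with largest eigenvalue $\lambda_1$ and effective rank $n=\operatorname{tr}\Sigma/\lambda_1$.

**Definition 1 (Variational Formula).** Let $\mathcal C_\rho$ be the set of positive, continuous, concave, nonincreasing functions on $[0,\rho]$. Define
$$\mathcal P(h,\Sigma)=\sup_{0<\rho<2\lambda_1}\ \inf_{\mu\ge0,\ \varphi\in\mathcal C_\rho}\Big\{\mu+\frac12\xi_\rho'(0)\varphi(0)+\frac12\int_0^\rho\big(\xi_\rho''(r)\varphi(r)+\zeta(r)\big)dr\Big\},\tag{6}$$
where $\zeta(r)>-\mu/\lambda_1$ is the unique solution of $2\operatorname{tr}(\zeta I+\mu\Sigma^{-1})^{-1}=\varphi(r)$.

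Replacing $(h,\Sigma)$ by $(h(a\,\cdot),\Sigma/a)$ does not change $\mathcal P$, $\sigma(\lambda_1)$ or the law of the maximal error. We therefore normalize $\lambda_1=1$.

Let $1=\lambda_1>\dots>\lambda_K$ be the distinct eigenvalues. We allow their multiplicities $\gamma_k$ to be any positive reals. We also allow any nonzero $\xi(r)=\sum_{m\ge1}c_m(r/\rho)^m$ with $c_m\ge0$ and $\sum m^2c_m<\infty$ in place of $\xi_\rho$. Denote the resulting infimum in (6) by $\mathcal P_\rho(\xi,\gamma)$, and put
$$\ell(\varphi)=\xi'(0)\varphi(0)+\int_0^\rho\xi''\varphi.$$

For $\nu\in\mathbb R^K$ and $\varphi>0$, let $\zeta_\nu(\varphi)>-\min_k\nu_k$ solve $\sum_k2\gamma_k/(\zeta+\nu_k)=\varphi$. The choice in (6) is $\nu_k=\mu/\lambda_k$. Implicit differentiation gives
$$-\partial_\varphi\zeta=\kappa:=\Big(\sum_k\frac{2\gamma_k}{(\zeta+\nu_k)^2}\Big)^{-1},\qquad-\partial_{\nu_k}\zeta=w_k:=\frac{2\gamma_k\kappa}{(\zeta+\nu_k)^2},\qquad\sum_kw_k=1.\tag{7}$$

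**Definition 2 (Admissible Pair).** Positive continuous functions $\kappa,w_1,\dots,w_K$ on $[0,\rho]$ form an admissible pair $(\kappa,w)$ if, with $\theta(r)=\int_0^r\kappa$,
$$\sum_kw_k=1,\qquad\sum_k\frac1{\lambda_k}\int_0^\rho w_k\le2,\qquad\int_r^\rho\theta\le\xi(\rho)-\xi(r)\quad\text{for all }r.\tag{8}$$
Its value is $V_\gamma(\kappa,w)=\sum_k\int_0^\rho\sqrt{2\gamma_k\kappa w_k}$.

**Lemma 6 (Duality).** *For $0<\rho<2$, $\mathcal P_\rho(\xi,\gamma)$ is the supremum of $V_\gamma$ over admissible pairs.*

*Proof.* Put $\varphi_s(r)=\min\{1,(\rho-r)/(\rho-s)\}$ for $s<\rho$, and $\varphi_\rho=1$. The nonnegative, continuous, concave, nonincreasing functions are the mixtures $\varphi_\omega=\int\varphi_s\,\omega(ds)$, with $\omega$ a finite positive measure on $[0,\rho]$. Integration by parts gives
$$\ell(\varphi_s)=\frac{\xi(\rho)-\xi(s)}{\rho-s},\qquad\int_0^\rho\kappa\varphi_s=\frac1{\rho-s}\int_s^\rho\theta.$$
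So the last condition in (8) says that $\int\kappa\varphi_\omega\le\ell(\varphi_\omega)$ for all $\omega$. Now sum and integrate
$$2\sqrt{2\gamma_k\kappa w_k}\le\frac{2\gamma_k\kappa}{\zeta+\mu/\lambda_k}+w_k\Big(\zeta+\frac\mu{\lambda_k}\Big).\tag{9}$$
The result is $2V_\gamma\le\ell(\varphi)+\int\zeta+2\mu$, which proves one inequality.

For the other, fix $\varepsilon>0$ and minimize the objective in (6) over $\mu\ge0$ and $\varphi=\varepsilon+\varphi_\omega$. The objective is continuous under weak convergence of $\omega$. It is at least $\mu(1-\rho/2)+\omega([0,\rho])\,\xi(\rho)/(2\rho)$, so a minimizer exists. Define $(\kappa,w)$ from it by (7).

Increasing $\mu$ or adding an atom to $\omega$ cannot lower the objective, so (8) holds. Rescaling $\mu$ and rescaling $\omega$ give
$$\mu\sum_k\lambda_k^{-1}\int w_k=2\mu,\qquad\int\kappa\varphi_\omega=\ell(\varphi_\omega).$$
Equality holds in (9). Hence $V_\gamma$ equals the minimum less $\frac\varepsilon2(\xi'(\rho)-\theta(\rho))$, and so $V_\gamma\ge\mathcal P_\rho(\xi,\gamma)-\varepsilon\xi'(\rho)/2$. ∎

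We use Lemma 6 to define $\mathcal P_\rho(\xi,\gamma)$ when some $\gamma_k$ vanish.

**Corollary 7 (Properties of the Formula).**

*(a) $\mathcal P_\rho(\xi,a\gamma)=\sqrt a\,\mathcal P_\rho(\xi,\gamma)$, and $|\mathcal P_\rho(\xi,\gamma)-\mathcal P_\rho(\xi,\gamma')|\le\sum_k\sqrt{2|\gamma_k-\gamma'_k|\,\rho\,\xi'(\rho)}$.*

*(b) If $a>0$ and $\tilde\xi(\rho)-\tilde\xi(r)\ge a(\xi(\rho)-\xi(r))$ on $[0,\rho]$, then $\mathcal P_\rho(\tilde\xi,\gamma)\ge\sqrt a\,\mathcal P_\rho(\xi,\gamma)$. One may take $a=1-\sum m|c_m-\tilde c_m|/\sum c_m$ when this is positive.*

*(c) $\mathcal P(h,\Sigma)\asymp\sigma(\lambda_1)\sqrt n$.*

*Proof.* Admissibility does not involve $\gamma$, and it implies $\int\kappa\le\xi'(\rho)$. This gives (a) by Cauchy–Schwarz. For (b), replace $\kappa$ by $a\kappa$, and use $1-t\le1-t^m\le m(1-t)$ on $[0,1]$.

For (c), Cauchy–Schwarz and (4) give $V_\gamma\le2\sqrt{n\xi_\rho'(\rho)}\le C\sigma(1)\sqrt n$. Conversely, take $\rho=1$, $\kappa=v(1)$, $w_k=\gamma_k\lambda_k^2/n$ for $k\ge2$, and $w_1=1-\sum_{k\ge2}w_k\ge\gamma_1/n$. This pair is admissible and has value at least $\sqrt{2nv(1)}$. ∎

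### 4.2 Elimination of the Flipped Term

In this subsection $\xi$ is a polynomial, $0<\rho<2$, and
$$\Xi(p,q)=\xi(p+q)-\xi(p-q).$$
This polynomial has nonnegative coefficients. To the $k$th eigenspace we attach two spheres, labeled $(+,k)$ and $(-,k)$. They have squared radii $p_k$ and $q_k$, and each has weight $\gamma_k$. The next two propositions show that the best choice of radii gives $\mathcal P_\rho(\xi,\gamma)$, although that quantity does not involve the term $\xi(p-q)$.

**Proposition 8 (Upper Bound for All Radii).** *Let $\gamma_k,p_k,q_k>0$, with $\sum_k(p_k+q_k)=\rho$ and $\sum_k(p_k+q_k)/\lambda_k\le2$. For $\Gamma(t)=\Xi(\sum_kt_{+,k},\sum_kt_{-,k})$, we have $G\le\mathcal P_\rho(\xi,\gamma)$.*

*Proof.* Fix $\mu\ge0$ and a piecewise linear $\varphi\in\mathcal C_\rho$. Such functions suffice in (6), by uniform approximation.

Let $r_*=|\sum p_k-\sum q_k|$. Define a path $(p(r),q(r))$ from $0$ to $(\sum p_k,\sum q_k)$ with $p+q=r$, as follows. On $[0,r_*]$, only the coordinate with the larger endpoint moves. On $[r_*,\rho]$, both move at speed $1/2$. Put $\alpha=-\varphi'/2$ before $r_*$ and $\alpha=-\varphi'$ afterwards. Then $\alpha$ is nonnegative and nondecreasing, and
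$$\alpha\,dp=-\tfrac12\,d\varphi\quad\text{wherever }p\text{ moves}.\tag{10}$$
The same holds for $q$.

We now divide $p$ among the eigenspaces. The function
$$I(\nu)=\int\zeta_\nu(\varphi)\,dp+\sum_k\nu_kp_k$$
is unchanged when a constant is added to all $\nu_k$. It is at least $\sum\nu_kp_k$ when $\min\nu_k=0$, so it has a minimizer $\nu$. By (7), the corresponding weights satisfy $\int w_k\,dp=p_k$. Set
$$d\Phi_{+,k}=w_k\,dp,\qquad d_{+,k}=\frac{\gamma_k}{\zeta_\nu(\varphi(\rho))+\nu_k}.$$
By (7), the differential of $\gamma_k/(\zeta_\nu(\varphi)+\nu_k)$ is $w_k\,d\varphi/2$. So (10) shows that $\Delta_{+,k}=\gamma_k/(\zeta_\nu(\varphi)+\nu_k)$ on the terminal interval where $p$ moves. Therefore
$$\sum_k\gamma_k\int\frac{d\Phi_{+,k}}{\Delta_{+,k}}=I(\nu)\le I\big((\mu/\lambda_k)_k\big)=\int\zeta\,dp+\mu\sum_k\frac{p_k}{\lambda_k},$$
with $\zeta$ as in (6). Treat $q$ in the same way. The first sum in Lemma 2(a) is then at most $\int_0^\rho\zeta\,dr+2\mu$.

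Next, $\sum_kd_{\pm,k}=\varphi(\rho)/2$ and $\partial_p\Xi+\partial_q\Xi=2\xi'(p+q)$. So the second sum equals $\xi'(\rho)\varphi(\rho)$.

Before $r_*$, we have $d\Xi\le2\xi'(r)\,dr$ along the path. After $r_*$, the difference $p-q$ is constant, so $d\Xi=\xi'(r)\,dr$. The last term is thus at most $-\int\varphi'\xi'$. Since $\xi'(\rho)\varphi(\rho)-\int\varphi'\xi'=\ell(\varphi)$, we obtain $2G\le2\mu+\ell(\varphi)+\int\zeta$. ∎

For the lower bound, we must allow eigenspaces of negligible dimension. Their share of the squared radius will be placed on one longest axis, as a common shift of both inputs.

**Proposition 9 (Radii Attaining the Bound).** *Let $\gamma\ge0$ be nonzero, let $\mathcal K=\{k:\gamma_k>0\}$, and let $(\kappa,w)$ be admissible. There exist $e\ge0$ and $p_k,q_k\ge0$, for $k\in\mathcal K$, with*
$$e+\sum_{\mathcal K}(p_k+q_k)=\rho,\qquad e+\sum_{\mathcal K}\frac{p_k+q_k}{\lambda_k}\le2,$$
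*such that $G\ge V_\gamma(\kappa,w)$ for $\Gamma(t)=\Xi(e+\sum_{\mathcal K}t_{+,k},\sum_{\mathcal K}t_{-,k})$.*

*Proof.* Let $W=\sum_{\mathcal K}w_k$ and $e=\int_0^\rho(1-W)$. Change time to $\tilde r=e+\int_0^rW$, and divide $\kappa$ and the $w_k$, $k\in\mathcal K$, by $W$. This preserves $V_\gamma$ and each $\int w_k$. Since $\tilde r\ge r$, it can only lower the function $\theta$. Keeping the old names, we now have functions on $[e,\rho]$ with $\theta(r)=\int_e^r\kappa$ and
$$\sum_{\mathcal K}w_k=1,\qquad e+\sum_{\mathcal K}\frac1{\lambda_k}\int_e^\rho w_k\le2,\qquad\int_r^\rho(\xi'-\theta)\ge0.\tag{11}$$

Let $r_*$ be the first $r\in[e,\rho]$ with $\theta(r)=\xi'(2e-r)$, and put $r_*=\rho$ if there is none. Since $\theta(e)=0\le\xi'(e)$ and $|2e-r|\le r$,
$$\theta(r)\le\xi'(2e-r)\le\xi'(r)\qquad(e\le r<r_*).\tag{12}$$
Start a path $(p,q)$ at $(e,0)$ at time $e$. Move only $q$, at unit speed, until $r_*$. Then move both coordinates at speed $1/2$. Define $F_+$ and $F_-$ on the ranges of $p$ and $q$ by
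$$F_+(p(r))=\theta(r)-\theta(r\wedge r_*),\qquad F_-(q(r))=\theta(r)+\theta(r\wedge r_*).$$
Both start at zero, and $dF_+=2\kappa\,dp$, $dF_-=2\kappa\,dq$.

For $r>r_*$, we have $\xi'(p-q)=\xi'(2e-r_*)=\theta(r_*)$. Hence, along the path,
$$\partial_p\Xi-F_+=\partial_q\Xi-F_-=\xi'(r)-\theta(r).$$
For $r<r_*$, we have $dp=0$, and $\partial_q\Xi-F_-=\xi'(r)+\xi'(2e-r)-2\theta(r)\ge0$ by (12). So by (11), the integrals of $(\partial_p\Xi-F_+)\,dp$ and $(\partial_q\Xi-F_-)\,dq$ over any interval $[r,\rho]$ are nonnegative. Lemma 3 gives
$$\Xi(p(\rho),q(\rho))-\Xi(s,t)\ge\int_s^{p(\rho)}F_++\int_t^{q(\rho)}F_-\tag{13}$$
for all $s\in[e,p(\rho)]$ and $t\in[0,q(\rho)]$.

Define $\Phi_{+,k}(r)=\int_e^rw_k\,dp$, $p_k=\Phi_{+,k}(\rho)$ and $f_{+,k}(\Phi_{+,k}(r))=F_+(p(r))$. Define $\Phi_{-,k}$, $q_k$ and $f_{-,k}$ likewise. By (11), these radii satisfy the two constraints. Lemma 3, applied to $\Psi(t)=\int_e^{e+\sum t_k}F_+$, yields
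$$\int_{e+\sum t_k}^{p(\rho)}F_+\ge\sum_k\int_{t_k}^{p_k}f_{+,k},$$
and similarly for $F_-$. With (13), this verifies the hypothesis of Lemma 2(b). Since $f_{\pm,k}'=2\kappa/w_k$ and $dp+dq=dr$,
$$G\ge\sum_{\mathcal K}\int\sqrt{2\gamma_k\kappa/w_k}\;w_k\,(dp+dq)=V_\gamma(\kappa,w).\qquad∎$$

## 5. Error Induced by Quadratic Approximation

### 5.1 Maximal Error over Ellipsoidal Regions

**Definition 3 (Maximal Error).** Let
$$Y=\max_{A_\Sigma\times A_\Sigma}|\mathcal E|,\qquad M(h,\Sigma)=\mathbb EY,\qquad b^{\max}_\delta=\inf\{b:\mathbb P(Y>b)\le\delta\}.$$

By skew-symmetry, the absolute value in $Y$ may be omitted. We first treat ellipsoids whose axes have finitely many possible lengths.

**Proposition 10 (Finitely Many Eigenvalues).** *Consider a sequence of pairs $(h,\Sigma)$ with $\lambda_1=1$, $\sigma(1)=1$ and $n\to\infty$. If all eigenvalues belong to a fixed finite set, then $M(h,\Sigma)-\mathcal P(h,\Sigma)=o(\sqrt n)$.*

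*Proof.* Constants in this proof may depend on the finite set. Passing to subsequences, assume that the distinct eigenvalues are fixed and that their multiplicities satisfy $N_k/n\to\gamma_k\ge0$. Then $\sum\gamma_k\lambda_k=1$ and $D\le Cn$. By Corollary 7(a) and (4),
$$\mathcal P(h,\Sigma)/\sqrt n=P+o(1),\qquad P:=\sup_{0<\rho<2}\mathcal P_\rho(\xi_\rho,\gamma).$$
The number $P$ may vary along the sequence, but it is bounded. By (5) and (G2), the variable $\Lambda=\max_{|x|\le2}|\nabla\mathcal E(x)|$ satisfies $\mathbb E\Lambda^2\le Cn$.

*Truncation.* Let $\xi_\rho^J$ consist of the terms of $\xi_\rho$ of degree at most $J$. By (4), $\sum_{m>J}mc_m\le Cv(\rho)/J$. So truncation lowers $\mathcal P_\rho$ by at most $C/J$, by Corollary 7(b).

On the sphere $|x|^2=\rho$, the discarded terms form an independent summand $(U(x)-U(x^{flip}))/\sqrt2$. Here $U$ has covariance $\sum_{m>J}c_m(\langle x,y\rangle/\rho)^m$, so
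$$\|U(x)-U(y)\|_{L^2}^2\le\frac{|x-y|^2}\rho\sum_{m>J}mc_m.$$
By (G1) and Jensen's inequality, truncation lowers the expected maximum over any compact subset of this sphere by an amount between $0$ and $C\sqrt{n/J}$.

*Upper bound.* Fix $\eta\in(0,1)$ and enlarge the eigenspaces to dimensions $\lceil(\gamma_k+\eta)n\rceil$. This can only increase $M$, and the preceding estimates remain valid. The eigenspace components of any $x\in A_\Sigma\times A_\Sigma$ satisfy
$$\sum_k(|x_{+,k}|^2+|x_{-,k}|^2)/\lambda_k\le2.$$
Choose a finite $\eta$-net of the vectors of radii satisfying this inequality, using only positive radii for which it is strict. Every $x$ lies within $\eta$ of one of the corresponding products of spheres, and moving it there costs at most $\eta\Lambda$.

By (G2), the expected maximum over this finite union exceeds the largest individual expectation by $O_\eta(1)$. On each product, apply (3), truncation, the uniform convergence in Lemma 2, and Proposition 8. With Corollary 7(a), this gives
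$$M/\sqrt n\le P+C\sqrt\eta+C/\sqrt J+o(1).$$

*Lower bound.* Return to the original dimensions. Choose $\rho$ and a pair admissible for $\xi_\rho^J$ with $V_\gamma\ge P-C/J$. Take $e,p_k,q_k$ from Proposition 9, and let $y_1$ be a unit eigenvector for $\lambda_1$. Let $T$ be the set of points
$$x_+=\sqrt e\,y_1+\sum_{\mathcal K}x_{+,k},\qquad x_-=\sum_{\mathcal K}x_{-,k},\qquad|x_{+,k}|^2=p_k,\quad|x_{-,k}|^2=q_k,$$
where $x_{\pm,k}$ lie in the part of the $k$th eigenspace orthogonal to $y_1$. Proposition 9 and Lemma 2 give $\mathbb E\max_T\mathcal E\ge\sqrt n\,(P-C/J-o(1))$.

It remains to put both inputs inside $A_\Sigma$. For $x\in T$ and $\chi=\langle x_+,\Sigma^{-1}x_-\rangle$, we have
$$\langle x^{(i)},\Sigma^{-1}x^{(i)}\rangle\le1+|\chi|,\qquad i=1,2.$$
Thus $x$ is within $C|\chi|$ of $A_\Sigma\times A_\Sigma$. Choose a measurable maximizer on $T$. Rotate both the field and this maximizer by independent Haar rotations of the components $x_{-,k}$. The rotated field has the same law. At the rotated maximizer $\mathbb E\chi^2\le C/n$, because each of these subspaces has dimension of order $n$. Moving this point into $A_\Sigma\times A_\Sigma$ costs at most $C\,\mathbb E[\Lambda|\chi|]=O(1)$, with constants that may depend on $\gamma$. Hence $M/\sqrt n\ge P-C/J-o(1)$.

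Let $\eta\to0$ and $J\to\infty$. ∎

The next lemma shows that the short axes of an ellipsoid matter only through their total squared length.

**Lemma 11 (Stability in the Spectrum).** *Let $\lambda_1=1$ and $0<\varepsilon<1/2$. Then $|M(h,\Sigma)-M(h,\Sigma')|\le C\sigma(1)\sqrt{\varepsilon n}$ in each of the following cases.*

*(a) $\Sigma\preceq\Sigma'\preceq(1+\varepsilon)\Sigma$.*

*(b) $\Sigma=\Sigma_0\oplus B$ and $\Sigma'=\Sigma_0\oplus B'$, where $\|B\|,\|B'\|\le\varepsilon$ and $|\operatorname{tr}B-\operatorname{tr}B'|\le\varepsilon n$. The sizes of $B$ and $B'$ may differ.*

*Proof.* Take $\sigma(1)=1$. For (a), note that $A_\Sigma\subset A_{\Sigma'}\subset\sqrt{1+\varepsilon}\,A_\Sigma$. Integrate the gradient along rays, and apply (5) with $U=A_\Sigma\times A_\Sigma$ and $T=2U$.

For (b), write a point of $A_\Sigma\times A_\Sigma$ as $x+y$, where $x\in T_0=A_{\Sigma_0}\times A_{\Sigma_0}$ and
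$$y^{(i)}\in\beta_i(x)A_B,\qquad\beta_i(x)=\big(1-\langle x^{(i)},\Sigma_0^{-1}x^{(i)}\rangle\big)^{1/2}.$$
Consider the remainder $\mathcal E(x+y)-\mathcal E(x)-\langle\nabla\mathcal E(x),y\rangle$. By Lemma 5, its derivatives in unit directions of $x$ or $y$ have $L^2$ norm at most $C|y|\le C\sqrt\varepsilon$. By (G1), its expected supremum norm is at most $C\sqrt{\varepsilon n}$. Maximizing the linear term over $y$ gives
$$M(h,\Sigma)=\mathbb E\max_{x\in T_0}\Big[\mathcal E(x)+\sum_{i=1}^2\beta_i(x)|B^{1/2}Z_i(x)|\Big]+O(\sqrt{\varepsilon n}),$$
where $Z_i(x)$ is the gradient in $y^{(i)}$ at $y=0$.

Signed permutations of the coordinates of $B$, applied to both inputs, fix $T_0$ and preserve the law of $\mathcal E$. So for each $i$, the coordinates of $Z_i$ are independent copies of one Gaussian field $z_i$ on $T_0$. Its law does not depend on $B$ or its size. By Lemma 5, its standard deviation $s_i(x)$ is at most $C$, and $\mathbb E\sup|z_i|\le C\sqrt n$.

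Apply (G3) on finite subsets of $T_0$. The Gaussian Poincaré inequality gives $\big|\mathbb E|B^{1/2}g|-\sqrt{\operatorname{tr}B}\big|\le\sqrt\varepsilon$, so
$$M(h,\Sigma)=\mathbb E\max_{x\in T_0}\Big[\mathcal E(x)+\sqrt{\operatorname{tr}B}\,\sum_{i=1}^2\beta_i(x)s_i(x)\Big]+O(\sqrt{\varepsilon n}).$$
The same formula holds for $B'$, and $|\sqrt{\operatorname{tr}B}-\sqrt{\operatorname{tr}B'}|\le\sqrt{\varepsilon n}$. ∎

**Theorem 12 (Exact Maximal Error).** *Let $h$ satisfy Assumption 1. Let $\Sigma$ be positive definite, of any size $D\ge1$, with effective rank $n$.*

*(a) For every $\varepsilon>0$ there is $n_0$, depending only on $\varepsilon$, such that $n\ge n_0$ implies*
$$(1-\varepsilon)\,\mathcal P(h,\Sigma)\le\mathbb E\max_{A_\Sigma\times A_\Sigma}|\mathcal E|\le(1+\varepsilon)\,\mathcal P(h,\Sigma).$$

*(b) For every $n$ and every $0<\delta\le1/2$,*
$$b_\delta^{\max}\asymp\sigma(\lambda_1)\big(\sqrt n+\sqrt{\log(1/\delta)}\big).$$

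*(c) Along any sequence of pairs $(h,\Sigma)$ with $n\to\infty$, we have $Y/\mathcal P(h,\Sigma)\to1$ in probability. If also $\delta\le1/2$ and $\log(1/\delta)=o(n)$, then $b_\delta^{\max}/\mathcal P(h,\Sigma)\to1$.*

*Proof.* Normalize $\lambda_1=\sigma(1)=1$ and fix $\eta\in(0,1/2)$. Round each eigenvalue above $\eta$ up to a power of $(1+\eta)^{-1}$. If the remaining eigenvalues have sum $\tau$, replace them by $\lceil\tau/\eta\rceil$ copies of $\eta$. Call the result $\Sigma'$. Its eigenvalues lie in a finite set that depends only on $\eta$.

For every integer $j\ge1$, two applications of Lemma 11 give
$$|M(h,\Sigma\otimes I_j)-M(h,\Sigma'\otimes I_j)|\le C\sqrt{\eta nj}.\tag{14}$$
For fixed $\Sigma$, Proposition 10 and Corollary 7(a) show that $M(h,\Sigma\otimes I_j)/\sqrt j\to\mathcal P(h,\Sigma)$ as $j\to\infty$. The same holds for $\Sigma'$. Hence (14) implies $|\mathcal P(h,\Sigma)-\mathcal P(h,\Sigma')|\le C\sqrt{\eta n}$.

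Now take any sequence $(h,\Sigma)$ with $n\to\infty$. Apply Proposition 10 to $(h,\Sigma')$, and use (14) with $j=1$. We get
$$\limsup|M(h,\Sigma)-\mathcal P(h,\Sigma)|/\sqrt n\le C\sqrt\eta,$$
with $C$ absolute. Since $\eta$ and the sequence are arbitrary, Corollary 7(c) proves (a).

By (G2) and Lemma 5, $\mathbb P(|Y-M|>t)\le2e^{-ct^2}$. Thus $|b^{\max}_\delta-M|\le C\sqrt{\log(1/\delta)}$, and (c) follows. The upper bound in (b) follows too, since (G1) gives $M\le C\sqrt n$.

For the lower bound in (b), the error at $(y_1,0)$ has variance $v(1)\asymp1$, where $y_1$ is a unit eigenvector for $\lambda_1$. So $b^{\max}_\delta\ge c\sqrt{\log(1/\delta)}$, which suffices for bounded $n$. When $n$ exceeds an absolute constant, (a) also gives $b^{\max}_\delta\ge M-C\ge c\sqrt n$. ∎

### 5.2 Error for Randomly Distributed Inputs

**Definition 4 (Error Quantile).** Let $X^{(1)},X^{(2)}$ have law $\pi=\mathcal N(0,\Sigma)$, independently of each other and of the field. Put
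$$b^*_\delta(\pi)=\inf\{b:\mathbb P(|\mathcal E(X)|>b)\le\delta\}.$$

By symmetry, the one-sided quantile of [9] at level $1-\delta/2$ is $b^*_\delta(\pi)$. Let $Q$ be the standard normal quantile function.

**Theorem 13 (Sharp Error for Gaussian Inputs).** *Under Assumption 1, for every positive definite $\Sigma$ and every $0<\delta\le1/2$,*
$$b_\delta^*(\pi)\asymp\sqrt{\log(1/\delta)}\;\sigma\big(\operatorname{tr}\Sigma+\lambda_1\log(1/\delta)\big).$$
*If $n\to\infty$ and $\log(1/\delta)=o(n)$, then, uniformly in $h$,*
$$b^*_\delta(\pi)=(1+o(1))\,Q(1-\delta/2)\sqrt{v(2\operatorname{tr}\Sigma)}.$$

*Proof.* The vectors $X_\pm$ are independent with law $\pi$. Put $\rho=|X|^2$ and $t=(|X_+|^2-|X_-|^2)/\rho$. Given $X$, the error is centered Gaussian with variance $V=\sum c_m(\rho)(1-t^m)$. Hence
$$(1-|t|)\,v(\rho)\le V\le(1+|t|)\,v(\rho).\tag{15}$$
Let $L=\log(1/\delta)\ge\log2$ and $T=\operatorname{tr}\Sigma+\lambda_1L$. By (G2), $\mathbb P(|X_\pm|^2>CT)\le e^{-10L}$. The upper bound follows from (15), (4) and the Gaussian tail bound.

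For the lower bound, choose $c$ so small that $\mathbb P(g^2\ge cL)\ge e^{-L/8}$ for all $L\ge\log2$. Then $\mathbb P(|X_\pm|^2\ge c\lambda_1L)\ge e^{-L/8}$. Also $\mathbb Ee^{-s|X_\pm|^2}\le(1+2s\operatorname{tr}\Sigma)^{-1/2}$. Markov's inequality with $s=1/(2c\operatorname{tr}\Sigma)$ gives, for small $c$,
$$\mathbb P(|X_\pm|^2\ge c\operatorname{tr}\Sigma)\ge1-2\sqrt c\ge e^{-L/8}.$$
Using the larger of the two thresholds,
$$\mathbb P(cT/2\le|X_\pm|^2\le CT)\ge e^{-L/8}-e^{-10L}\ge e^{-L/4}.$$
If this event occurs for both signs, then $1-|t|$ is bounded below and $V\ge c'\sigma(T)^2$. Thus $|\mathcal E(X)|\ge c''\sqrt L\,\sigma(T)$ with probability at least $e^{-5L/8}>\delta$.

For the asymptotic statement, choose $\varepsilon\to0$ with $\varepsilon^2n/L\to\infty$. By (G2), both $|X_\pm|^2$ lie within $\varepsilon\operatorname{tr}\Sigma$ of $\operatorname{tr}\Sigma$, except with probability $4e^{-c\varepsilon^2n}=o(\delta)$. On that event, (15) and the monotonicity statements in Proposition 4 give $V=(1+O(\varepsilon))\,v(2\operatorname{tr}\Sigma)$. Finally, multiplying $\delta\le1/2$ by $1+o(1)$ multiplies $Q(1-\delta/2)$ by $1+o(1)$. ∎

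### 5.3 Asymptotic Behavior for Small and Large Regions

On a ball, (6) reduces to the one-sphere functional of [5, 8]:
$$\mathcal G(\xi)=\frac12\inf_{\varphi\in\mathcal C_1}\Big\{\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)\Big\}.$$
This is $\mathcal P_1(\xi,1/2)$ with $K=1$, so Lemma 6 and Corollary 7(b) apply to it. Write $h_3=-h'''(0)=\int s^3\vartheta(ds)$.

**Corollary 14 (Maximal Error over a Ball).** *Let $\bar\xi_R(t)=\xi_{2R^2}(2R^2t)$. As $D\to\infty$, uniformly in $R>0$ and in $h$ satisfying Assumption 1,*
$$\mathbb E\max_{|x^{(1)}|,|x^{(2)}|\le R}|\mathcal E(x)|=(1+o(1))\sqrt{2D}\;\mathcal G(\bar\xi_R).$$
*For fixed $h$,*
$$\sqrt2\,\mathcal G(\bar\xi_R)\sim\begin{cases}c_*\sqrt{h_3}\,R^3&\text{as }R\to0,\text{ if }h_3<\infty,\\[2pt]8\sqrt{h''(0)}\,R^2&\text{as }R\to\infty,\end{cases}$$
*where $c_*=\frac8{\sqrt3}\,\mathcal G(3t+2t^3)\approx13.84$.*

*Proof.* For $\Sigma=R^2I$, we have $\zeta=2D/\varphi-\mu/R^2$, so $\mu=0$ is optimal in (6). After rescaling, the infimum is $\sqrt{2D}\,\mathcal G(\xi_\rho(\rho\,\cdot))$. By Proposition 4,
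$$\xi_\rho(\rho)-\xi_\rho(\rho t)=\sum_{l\ge1}(t^{l-1}-t^l)\sum_{m\ge l}c_m(\rho)$$
increases with $\rho$ for $t\in[0,1]$. Corollary 7(b) shows that the infimum is nondecreasing and continuous in $\rho$. Its supremum is therefore its value at $\rho=2R^2$, and Theorem 12 applies.

Dominated convergence in the formulas for $c_m$ gives two limits in the norm $\sum m|c_m|$:
$$\rho^{-3}\xi_\rho(\rho t)\to\tfrac43h_3(3t+2t^3)\quad(\rho\to0),\qquad\rho^{-2}\xi_\rho(\rho t)\to4h''(0)t^2\quad(\rho\to\infty).$$
By Corollary 7(b), $\mathcal G$ is continuous in this norm and homogeneous of degree $1/2$. The choices $\varphi=1/\sqrt2$ and $\kappa=2$ show that $\mathcal G(t^2)=\sqrt2$. Appendix B evaluates $\mathcal G(3t+2t^3)$. ∎

**Example: Squared Exponential and Matérn Kernels.** For $h(t)=e^{-t/l^2}$, the formula on a ball is asymptotic to $c_*\sqrt D\,(R/l)^3$ for small $R$ and to $8\sqrt D\,(R/l)^2$ for large $R$. For a Matérn kernel of smoothness $\nu\in(2,3)$, the density of $\vartheta$ has order $s^{-\nu-1}$ at infinity. Then $h_3=\infty$, so the cubic bounds of [10] do not apply. Theorem 12 shows that the maximal error has order $\sqrt D\,R^\nu$ for small $R$.

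### 5.4 Asymptotic Analysis with respect to the Dimension

The input variance scales $D^{-1}$ and $D^{-4/3}$ appear in [9] and [10], respectively. We can now give the limiting error on each scale.

**Corollary 15 (Limits on the Critical Scales).** *Fix $h$ satisfying Assumption 1 and $a>0$. Let $\pi=\mathcal N(0,\lambda I_D)$, where $\lambda$ depends on $D\to\infty$.*

*(a) If $D\lambda\to a$, then $b^*_\delta(\pi)\to Q(1-\delta/2)\sqrt{v(2a)}$ for each fixed $\delta\le1/2$.*

*(b) Suppose that $h_3<\infty$ and $D^{4/3}\lambda\to a$. Let $A$ be the centered ball that contains both inputs with a fixed probability in $(0,1)$. Then $\max_{A\times A}|\mathcal E|\to c_*\sqrt{h_3}\,a^{3/2}$ in probability.*

*Proof.* Part (a) follows from Theorem 13. In (b), the squared radius of $A$ is asymptotic to $D\lambda$, which tends to zero. Apply Theorem 12(c) and Corollary 14. ∎

## 6. Conclusion

For completely monotone profiles with $0<h''(0)<\infty$, formula (6) gives the maximal error of the quadratic approximation over any centered ellipsoid, with vanishing relative error as the effective rank grows. In every dimension, the quantiles at levels at least $1/2$ are determined up to absolute constants, both for the maximal error and for the error at Gaussian inputs. The proof of Theorem 12(a) uses compactness and a limit theorem, so it provides no rate of convergence.

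## Appendix A. Derivation of the Entropy Formula

We prove (2). Suppose first that $p_1:=p(1)<1$. The right side of (2) is then
$$\mathcal S_0=\int_0^{p_1}\frac{dt}{\Delta_p(t)}+\log(1-p_1).$$
Fix $q\in\mathcal Q$ and $b>K_q(0)$. Complete the graph of $u\mapsto(u,p(u),q(u))$ to a nondecreasing Lipschitz curve starting at the origin, filling the jumps with any monotone arcs. Along it, put $\Delta=\Delta_p(p)$ and $k=b-K_q(q)$. Then $d\Delta=-u\,dp$ and $dk=u\,dq$, and the terminal values are $1-p_1$ and $b$. Integration by parts gives
$$q(1)-\int_0^1pq\,du=p_1b+\int\Delta\,dq-\int k\,dp.$$
Set $y=k\Delta$, $E=y-1-\log y\ge0$, and $dV=(y-1)(dq/k-dp/\Delta)$. Then $dE=u\,dV$, and the expression in braces in (1) equals
$$\mathcal S_0+E_{\rm end}-\int dV.\tag{16}$$

Choose $b=K_q(0)+1/\Delta_p(0)$. Then $E$ starts at zero, and $dV=0$ where $u=0$. Therefore
$$\int dV-E_{\rm end}=\int(1-u)\,dV=\lim_{\varepsilon\to0}\int\Big(\frac1{u\vee\varepsilon}-1\Big)dE\ge0.$$
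The inequality follows by parts, since $E\ge0$ and the weight is nonnegative and nonincreasing. Hence $\mathcal S(p)\le\mathcal S_0$.

Conversely, take $q=\int_0^p\Delta_p^{-2}$ along the whole curve, and $b=1/(1-p_1)$. Then $k=1/\Delta$, so (16) equals $\mathcal S_0$. The expression in (1) is convex in $b$, and its derivative here is $-\int\Delta^2dq+1-1/b=0$. So this $b$ attains the infimum, and $\mathcal S(p)\ge\mathcal S_0$.

If $p(1)=1$, use $\mathcal S(p)\ge\mathcal S(p\wedge a)$ and monotone convergence as $a\uparrow1$. ∎

## Appendix B. Evaluation of the Constant for Small Regions

Let $\xi(t)=3t+2t^3$ and $y(r)=2r(1+r)/(1+2r^2)$. Consider the equation
$$\frac{1+2r}{3(1+r)}=\frac{y\log y-y+1}{(y-1)^2}.\tag{17}$$
Its left side minus its right side is below $-0.0009$ at $r=0.69$ and above $0.001$ at $r=0.70$. Let $r_0$ be a root between these values, and let $y=y(r_0)>1$.

Let $\varphi=(3/r_0+6r_0)^{-1/2}$ on $[0,r_0]$, and extend it affinely to $\varphi(1)=\varphi(0)/y$. Put $\kappa=\varphi^{-2}$, $\theta(r)=\int_0^r\kappa$, and
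$$\psi(r)=\xi(1)-\xi(r)-\int_r^1\theta.$$
Clearly $\psi(1)=0$. The choice of $\varphi(0)$ gives $\psi'(r_0)=0$, the choice of $y$ gives $\psi'(1)=0$, and (17) gives $\psi(r_0)=0$.

On $[r_0,1]$, the function $\psi''=\varphi^{-2}-12r$ is strictly convex. By Rolle's theorem it has two interior zeros, so its signs are $+,-,+$. It follows that $\psi\ge0$ on $[r_0,1]$. On $[0,r_0]$ we have $\psi''\ge\psi''(r_0)>0$, so $\psi\ge0$ there as well. Thus $\kappa$ is admissible.

The function $\varphi$ is a combination of the functions $\varphi_{r_0}$ and $\varphi_1$ in the proof of Lemma 6. Since $\psi(r_0)=\psi'(1)=0$, we have $\ell(\varphi)=\int\kappa\varphi=\int1/\varphi$. The primal and dual values therefore agree, and
$$\mathcal G(3t+2t^3)=\int_0^1\frac{dr}\varphi=\sqrt{\frac3{r_0}+6r_0}\,\Big(r_0+(1-r_0)\frac{y\log y}{y-1}\Big).$$
Numerically, $r_0\approx0.694$ and $\mathcal G(3t+2t^3)\approx2.996$, which gives $c_*\approx13.84$. ∎
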